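\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A half-space proof that the Subset Mangasarian-Fromovitz Condition implies the KKT conditions in Lipschitzian optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multipliers along an approximate Karush-Kuhn-Tucker (KKT) sequence may diverge, and the limit point need not be a KKT point. K\"aming, Fischer and Zemkoho proved that it is one under their Subset Mangasarian-Fromovitz Condition (subMFC). Their proof bounds the multipliers and then takes limits along subsequences. We obtain the same theorem, under the same assumptions, from a single linear inequality. The approximate multipliers are neither bounded nor rescaled, and no subsequence is extracted. The argument also gives a description of subMFC without sequences, which shortens the comparisons of subMFC with constant positive linear dependence and quasinormality.
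\end{abstract}

\section{Introduction}
Let $f:\mathbb{R}^n\to\mathbb{R}$ and $g:\mathbb{R}^n\to\mathbb{R}^q$ be locally Lipschitz continuous. This note is about the existence of Lagrange multipliers for the program
\begin{equation}
\min_x f(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{P}\label{P}
\end{equation}
Its local minimizers always satisfy the approximate KKT (AKKT) conditions, see \cite{AHM} for smooth and \cite{KFZ,M} for Lipschitzian data. To get from there to the KKT conditions, K\"aming, Fischer and Zemkoho \cite{KFZ} proposed subMFC. It imposes the Mangasarian-Fromovitz constraint qualification (MFCQ) only on those constraints that are active along one AKKT sequence. Their main result \cite[Theorem~3.6]{KFZ} says that a feasible point with this property is a KKT point. K\"aming and Mehlitz \cite{KM} have since developed a related condition for disjunctive programs.

The proof in \cite{KFZ} follows the customary pattern. The case of an empty index set is handled by a first passage to the limit. Otherwise, the multipliers are assumed to be unbounded and are normalized, and a second passage to the limit gives a contradiction. A third one then produces the KKT multiplier. These steps can be merged by the familiar device of normalizing the multipliers together with the coefficient of the objective function. Even then, one has to rescale, bound the subgradients, extract a subsequence along which all weights and subgradients converge, and identify the limits.

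We work instead with one fixed set, the convex hull of the relevant subdifferentials at the limit point, that of $f$ included. If this set misses the origin, then a linear functional exceeds $1$ on it, and therefore on the late AKKT residuals. This is impossible, since the residuals tend to zero. The resulting proof is simpler in three respects:
\begin{itemize}
\item The size of the multipliers, which is the central issue in \cite{KFZ}, plays no role. Large multipliers only strengthen the one inequality we need.
\item No subsequence is chosen, and no limit of multipliers or subgradients is taken.
\item The empty index set needs no separate treatment.
\end{itemize}

The tools are classical. Separating the origin from a convex hull of gradients goes back to Gordan's alternative \cite{G} and John's multiplier rule \cite{J}. That a strict descent direction remains one at nearby points is a basic principle of feasible direction methods, see, e.g., \cite{TV}. Recently, Abbasov \cite[Theorem~4.3]{A} combined these two facts to keep convex combinations of smooth constraint gradients away from zero under MFCQ. Our contribution is to notice that this reasoning, with the objective function included, replaces the entire analysis of the multiplier sequence in \cite{KFZ}.

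Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} contains the proof and the sequence-free description of subMFC. The latter is used in Section~\ref{sec:cq} to rederive two comparison results of \cite{KFZ}. Section~\ref{sec:final} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and $\partial$ for the Clarke subdifferential. Our proof of the main theorem needs two textbook properties of $\partial$ \cite[Propositions~2.1.2 and~2.1.5]{C}, both of which also enter the original proof.

\begin{proposition}\label{prop:clarke}
For a locally Lipschitz function $\phi:\mathbb{R}^n\to\mathbb{R}$ and a point $\bar x$,
\begin{enumerate}[label=(\alph*)]
\item\label{it:compact} $\partial\phi(\bar x)$ is a nonempty compact convex set;
\item\label{it:usc} every open set containing $\partial\phi(\bar x)$ contains $\partial\phi(x)$ for all $x$ close to $\bar x$.
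\end{enumerate}
\end{proposition}

From now on, $\bar x$ is a feasible point of \eqref{P}, and $I(\bar x)\coloneqq\{j\in\{1,\dots,q\}\mid g_j(\bar x)=0\}$. We also write $g_0\coloneqq f$, while $g$ still means $(g_1,\dots,g_q)$. For $J\subseteq\{0,\dots,q\}$, let
\[
C(J)\coloneqq\Big\{\sum_{j\in J}\lambda_js_j \Bigm| s_j\in\partial g_j(\bar x),\ \lambda_j\ge0,\ \sum_{j\in J}\lambda_j=1\Big\},
\]
so that $C(\emptyset)=\emptyset$. As the sets $\partial g_j(\bar x)$, $j\in J$, are nonempty and convex, $C(J)$ is the convex hull of their union. It is compact, being a continuous image of a compact set.

Finally, we use the most elementary form of separation: for a nonempty compact convex set $C\subseteq\mathbb{R}^n$,
\begin{equation}\label{eq:sep}
0\notin C\quad\Longrightarrow\quad C\subseteq\{s\mid d^\top s>1\}\ \text{ for some } d\in\mathbb{R}^n.
\end{equation}
Indeed, let $p\in C$ have least norm and let $s\in C$. The derivative of $\norm{p+t(s-p)}^2$ at $t=0$ is nonnegative, i.e., $p^\top s\ge\norm{p}^2$. So we can take $d=2p/\norm{p}^2$.

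\section{The Subset Mangasarian-Fromovitz Condition and KKT points}\label{sec:main}
The following notions are those of \cite[Definitions~3.2, 3.3 and~3.5]{KFZ}.

\begin{definition}
The feasible point $\bar x$ is a \textit{KKT point} of \eqref{P} if there is a \textit{multiplier} $u\in\mathbb{R}^q$, $u\ge0$, that vanishes outside $I(\bar x)$ and satisfies
\[
0\in\partial f(\bar x)+\sum_{j=1}^q u_j\partial g_j(\bar x).
\]
\end{definition}

\begin{definition}\label{def:submfc}
The feasible point $\bar x$ satisfies \textit{subMFC} if some set $I\subseteq I(\bar x)$ has both of the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:i} There are no numbers $v_j\ge0$, $j\in I$, at least one of them positive, with $0\in\sum_{j\in I}v_j\partial g_j(\bar x)$.
\item\label{it:ii} There are $(x^k,u^k,\delta^k,\epsilon^k)\in\mathbb{R}^n\times\mathbb{R}^q\times\mathbb{R}^q\times\mathbb{R}^n$ with $(x^k,\delta^k,\epsilon^k)\to(\bar x,0,0)$ such that, for every $k\in\mathbb{N}$,
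\begin{gather}
\epsilon^k\in\partial f(x^k)+\sum_{j=1}^q u_j^k\partial g_j(x^k),\label{eq:akkt1}\\
u^k\ge0,\quad g(x^k)\le\delta^k,\quad (u^k)^\top(g(x^k)-\delta^k)=0,\label{eq:akkt2}
\end{gather}
and $I=\{j\in\{1,\dots,q\}\mid g_j(x^k)=\delta_j^k\}$.
\end{enumerate}
\end{definition}

In our notation, \ref{it:i} reads $0\notin C(I)$. The point of the next proof is that \ref{it:ii} forces $0\in C(I\cup\{0\})$.

\begin{theorem}[{\cite[Theorem~3.6]{KFZ}}]\label{thm:main}
Every feasible point $\bar x$ of \eqref{P} that satisfies subMFC is a KKT point.
\end{theorem}

\begin{proof}
Take $I$ and the sequence from Definition~\ref{def:submfc}, and put $J\coloneqq I\cup\{0\}$ and $u_0^k\coloneqq1$. By \eqref{eq:akkt2}, $u_j^k=0$ for $j\notin J$, so \eqref{eq:akkt1} becomes
\begin{equation}\label{eq:rep}
\epsilon^k=\sum_{j\in J}u_j^ks_j^k\quad\text{with}\quad u_j^k\ge0,\quad s_j^k\in\partial g_j(x^k).
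\end{equation}
Suppose that $0\notin C(J)$. By \eqref{eq:sep}, an open half-space $\{s\mid d^\top s>1\}$ contains $\partial g_j(\bar x)$ for all $j\in J$. For large $k$, it also contains all $s_j^k$ by Proposition~\ref{prop:clarke}\ref{it:usc}. Hence
\begin{equation}\label{eq:key}
d^\top\epsilon^k=\sum_{j\in J}u_j^k\,d^\top s_j^k\ \ge\ \sum_{j\in J}u_j^k\ \ge\ 1,
\end{equation}
which contradicts $\epsilon^k\to0$.

Thus $0\in\sum_{j\in J}\lambda_j\partial g_j(\bar x)$ for some weights $\lambda_j\ge0$ with sum $1$, and \ref{it:i} excludes $\lambda_0=0$. Since $I\subseteq I(\bar x)$, a multiplier is given by $u_j\coloneqq\lambda_j/\lambda_0$ for $j\in I$ and $u_j\coloneqq0$ otherwise.
\end{proof}

This settles the main theorem. The rest of the note draws consequences from its proof.

\begin{remark}\label{rem:weights}
The choice $u_0^k=1$ was used only for the last inequality in \eqref{eq:key}. So $0\in C(J)$ holds whenever \eqref{eq:rep} is satisfied with $x^k\to\bar x$, $\epsilon^k\to0$ and $\sum_{j\in J}u_j^k\ge1$.
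\end{remark}

\begin{remark}
The boundedness of $\{u^k\}_{k=1}^\infty$, an intermediate step in \cite{KFZ}, can be recovered if it is wanted. For $I=\emptyset$ we have $u^k=0$. Otherwise, choose $d$ by applying \eqref{eq:sep} to $C(I)$. Then $\sum_{j\in I}u_j^k\le d^\top(\epsilon^k-s_0^k)$ for large $k$, and the right-hand side is bounded by Proposition~\ref{prop:clarke}.
\end{remark}

It also follows that the sequence can be removed from the definition of subMFC.

\begin{corollary}\label{cor:char}
For a feasible point $\bar x$ and a set $I\subseteq I(\bar x)$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} $\bar x$ satisfies subMFC with the set $I$;
\item\label{it:b} $0\in C(I\cup\{0\})\setminus C(I)$;
\item\label{it:c} $0\notin C(I)$, and $\bar x$ is a KKT point with a multiplier $u$ that vanishes outside $I$.
\end{enumerate}
\end{corollary}

\begin{proof}
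The two paragraphs of the preceding proof show \ref{it:a}$\Rightarrow$\ref{it:b} and \ref{it:b}$\Rightarrow$\ref{it:c}. Under \ref{it:c}, property \ref{it:i} holds. Property \ref{it:ii} holds with $(x^k,u^k,\epsilon^k)\coloneqq(\bar x,u,0)$ if we set $\delta_j^k\coloneqq0$ for $j\in I$ and $\delta_j^k\coloneqq1/k$ for $j\notin I$.
\end{proof}

\section{Comparison to constraint qualifications}\label{sec:cq}
We now apply Corollary~\ref{cor:char} to the two constraint qualifications treated in \cite[Theorems~4.4 and~4.7]{KFZ}.

\subsection{Constant positive linear dependence}
The first of these theorems derives subMFC from the constant positive linear dependence condition (CPLD) at local minimizers where the active constraints have singleton subdifferentials. In that setting, Carath\'eodory's minimal support argument gives more.

\begin{theorem}\label{thm:singleton}
Let $\bar x$ be feasible for \eqref{P} with $\partial g_j(\bar x)=\{s_j\}$ for each $j\in I(\bar x)$. Then $\bar x$ satisfies subMFC if and only if it is a KKT point.
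\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, choose a multiplier $u$ whose support $I$ has the fewest elements. Suppose that $\sum_{j\in I}v_js_j=0$ for some nonzero $v\ge0$ supported in $I$. With $t\coloneqq\min\{u_j/v_j\mid v_j>0\}$, the vector $u-tv$ would be a multiplier with smaller support. Hence $0\notin C(I)$, and Corollary~\ref{cor:char}\ref{it:c} holds.
\end{proof}

At such local minimizers, subMFC therefore follows from every constraint qualification, and CPLD is one \cite{XY}. The singleton assumption cannot be omitted from Theorem~\ref{thm:singleton}, see \cite[Example~3.7]{KFZ}.

\subsection{Quasinormality}
We take the nonsmooth form of this condition from \cite[Definition~4.6]{KFZ}.

\begin{definition}
The feasible point $\bar x$ is \textit{quasinormal} if one cannot find numbers $v_j\ge0$, $j\in I(\bar x)$, at least one of them positive, and a sequence $x^k\to\bar x$ such that $0\in\sum_{j\in I(\bar x)}v_j\partial g_j(\bar x)$ and $g_j(x^k)>0$ for all $k$ whenever $v_j>0$.
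\end{definition}

In \cite{KFZ}, the next result rests on a quadratic penalty construction of AKKT sequences. Corollary~\ref{cor:char} lets us use a maximum function instead, as in Clarke's proof of his multiplier rule \cite[Theorem~6.1.1]{C}. Keeping track of the violated constraints is the idea behind the enhanced Fritz John conditions \cite{BO,YZ}. We need three calculus rules for locally Lipschitz functions \cite[Propositions~2.3.2, 2.3.3 and~2.3.12]{C}: $0\in\partial\phi(x)$ at a local minimizer $x$ of $\phi$; $\partial(\phi+\psi)(x)\subseteq\partial\phi(x)+\partial\psi(x)$; and the subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the functions attaining it.

\begin{theorem}[{\cite[Theorem~4.7]{KFZ}}]
Every quasinormal local minimizer $\bar x$ of \eqref{P} satisfies subMFC. A local minimizer that satisfies subMFC need not be quasinormal.
\end{theorem}

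\begin{proof}
Let $\bar x$ be optimal among the feasible points of a closed ball $B$ around $\bar x$. Then
\[
h_k(x)\coloneqq\max\{f(x)-f(\bar x)+1/k,\ g_1(x),\dots,g_q(x)\}
\]
is positive on $B$, and $h_k(\bar x)=1/k$. A minimizer $x^k$ of $h_k(x)+\norm{x-\bar x}^2$ over $B$ thus satisfies $\norm{x^k-\bar x}^2\le1/k$. Keep infinitely many $k$ for which $x^k$ is interior to $B$ and $I\coloneqq\{j\ge1\mid g_j(x^k)>0\}$ is one and the same set. Continuity gives $I\subseteq I(\bar x)$. As $h_k(x^k)>0$, no constraint outside $I$ attains the maximum at $x^k$, so the calculus rules yield
\[
\epsilon^k\coloneqq2(\bar x-x^k)\in\partial h_k(x^k)\subseteq\conv\bigcup_{j\in I\cup\{0\}}\partial g_j(x^k).
\]
By Remark~\ref{rem:weights}, $0\in C(I\cup\{0\})$. Since $g_j(x^k)>0$ for $j\in I$, quasinormality gives $0\notin C(I)$. This is Corollary~\ref{cor:char}\ref{it:b}.

For the second claim, take $n=q=1$, $f(x)=g_1(x)=x^2$ and $\bar x=0$, a variant of \cite[Example~3.8]{KFZ}. Corollary~\ref{cor:char}\ref{it:b} holds with $I=\emptyset$, whereas $v_1=1$ and $x^k=1/k$ violate quasinormality.
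\end{proof}

\section{Final remarks}\label{sec:final}
In geometric terms, subMFC says that the origin lies outside the convex hull of some active constraint subdifferentials and enters it once $\partial f(\bar x)$ is added. Inequality \eqref{eq:key} is all that is needed to pass from an AKKT sequence to this statement. The bilevel result \cite[Theorem~5.7]{KFZ} is covered as well, because it is Theorem~\ref{thm:main} applied to the lower-level value function reformulation. Our argument does use the convexity of Clarke's subdifferential, for which the theorem is stated. We make no claim about variants with the limiting subdifferential or about the stationarity concepts in \cite{KM}.

\end{document}
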